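# Minimum Cost Matching in Staircase Monge Arrays with Real Entries in Almost Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that finds a minimum cost matching in an $n\times m$ staircase Monge array in expected time $N\cdot 2^{O(\sqrt{\log N})}$, where $N=m+n$. The finite entries are arbitrary real numbers, which we assume can be read, added, subtracted and compared in constant time. The output is always optimal, and the time bound does not depend on the magnitude or precision of the entries. Any feasible set of rows and columns may be required to be matched, and the others may carry individual penalties for staying unmatched. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber obtained $O(n\log m)$ time for full Monge arrays with bitonic rows, and left the (staircase) Monge case open.

## 1 Introduction

Let $A=\{a[i,j]\}$ be an $n\times m$ array whose rows are *sinks* and whose columns are *sources*, and let $N=m+n$. The entry $a[i,j]$ is the cost of serving sink $i$ from source $j$, and an infinite entry forbids the pair. For $n\le m$, the *minimum cost matching problem* asks for the cheapest way to give each sink its own source.

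The Hungarian method [Kuh55] solves the general problem in $O(N^3)$ time. For polynomially bounded integer costs, minimum cost flow [B+23] gives $(mn)^{1+o(1)}$ time, which is still quadratic when $n=\Theta(m)$. Faster algorithms rely on structure in the costs. Karp and Li [KL75] treated points on a line or a circle. Marcotte and Suri [MS91] treated the vertices of a polygon when $n=m$. Buss and Yianilos [BY98] obtained $O(N\log N)$ time for costs obeying a quadrangle inequality around a tour, provided that $n=m$ or the tour is line-like. Angrick et al. [A+26] obtained $O(pN\log^2N)$ time for the cost $|x-y|^p$ on a line, for positive integers $p$.

The array is *Monge* if

$$a[i_1,j_1]+a[i_2,j_2]\le a[i_1,j_2]+a[i_2,j_1]\qquad(i_1<i_2,\ j_1<j_2).$$

We call it *staircase Monge* if the following hold.

- Row $i$ is finite exactly in its first $f_i$ columns, where $f_1,\dots,f_n$ is a monotone sequence.
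- The inequality holds whenever its four entries are finite.

The essential case is $f_1\ge\dots\ge f_n$, as in [AKPS97]. Here the infinite entries can violate the inequality. An optimal matching then need not be monotone, as it can be taken to be in a full Monge array. It can have the shape of any string of balanced parentheses.

Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABKKS95] gave an $O(n\log m)$ time algorithm for full Monge arrays in which every row is *bitonic*, that is, first non-increasing and then non-decreasing. For other full Monge arrays they quote an $O(mn)$ time dynamic program. Their first open problem asks for an efficient algorithm for (staircase) Monge arrays. We know of no published subquadratic bound for staircase Monge arrays with real entries.

We solve this problem in expected time $N\cdot2^{O(\sqrt{\log N})}=N^{1+o(1)}$ (Theorem 14). The rows need not be bitonic. We assume a random access machine with random bits, on which an entry can be read and two reals can be added, subtracted or compared in constant time. No other operation is applied to the costs.

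One application is to match demands to *earlier* supplies, when each supply has its own price and storage cost is a concave function of the waiting time. Another is to match the vertices of a convex polygon under Euclidean distance, when the vertices are numbered along the boundary and each sink needs a source with a smaller number.

The algorithm recurses on the number $k$ of points that may be left unmatched. It has three parts.

1. We replace the array by a coarser one whose matching problem can be solved quickly. The coarse solution may have the wrong edges almost everywhere. However, few optimal edges leave an interval that no coarse edge leaves (Section 3).
2. We cut along such intervals and solve the pieces recursively. This decides correctly, for all but a small fraction of the $k$ points, whether they are matched (Section 5).
3. Random sampling corrects the remaining errors, using an expected constant number of recursive calls with much smaller $k$ (Section 4).

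Several ingredients come from earlier work. One direction of Lemma 3 is Shapley's complementarity theorem [Sha62]. Evaluating a dynamic program as a comparison network follows an idea used in string comparison [KT09]. The formula for a coarsened block is the classical Fréchet–Hoeffding upper bound. The sampling step adapts the methods of Clarkson [Cla95] and of Karger, Klein and Tarjan [KKT95], with the counting argument of Gärtner and Welzl [GW01].

On bitonic arrays the algorithm of [ABKKS95] remains faster. We do not treat arbitrary supplies and demands. We also do not treat polygons on which sinks and sources are interleaved and edges may run in both directions, since their cost arrays consist of two staircases. Whether our bound can be achieved deterministically is left open.

## 2 Preliminaries and notation

An *instance* is a sequence of points, each a source or a sink. An *edge* $(p,q)$ joins a source $p$ to a later sink $q$ and has a weight $w(p,q)$. The weights obey the quadrangle inequality

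$$w(p,q)+w(p',q')\ \ge\ w(p,q')+w(p',q)\qquad(p<p'<q'<q).\tag{1}$$

Every point is *required* or *optional*. A matching is *feasible* if it covers all required points. We assume that a feasible matching exists, and we seek one of maximum weight. Section 5.3 reduces the array problem to this one.

Throughout, $N\ge2$ is the number of points in the original input and $\lambda=\lceil\log_2N\rceil$. The instance at hand has $\nu\le N$ points, of which $k$ are optional. An *interval* is a set of consecutive points. An edge *leaves* a set if exactly one of its endpoints is in the set. Two edges *cross* if exactly one endpoint of the first lies between the endpoints of the second. A matching without crossings is *nested*.

**Lemma 1** *For every matching there is exactly one nested matching that covers the same points. It weighs at least as much, and it can be found from the set of covered points in linear time.*

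**Proof:** By (1), uncrossing two edges does not decrease the weight. It increases the sum of the squared lengths of the edges, so repeated uncrossing ends. In a nested matching, the first covered sink is joined to the last covered source before it. Removing this pair and repeating determines the matching, and a stack does this in linear time. ■

We modify the weights in two ways, both of which preserve (1).

- Each edge gets a bonus $B$ for each required endpoint.
- Each edge $(p,q)$ gets $\eta\cdot(\bar p+\bar q)$, where $\bar x\in\{1,\dots,N\}$ is the position of $x$ in the original input.

Here $B$ is sufficiently large and $\eta>0$ is sufficiently small. The algorithm stores their coefficients separately and compares numbers lexicographically. The proofs treat them as real numbers. Because of the bonus, a maximum weight matching is feasible.

A point is *positive* for a matching $M$ if it is an uncovered source or a covered sink. Otherwise it is *negative* for $M$.

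**Lemma 2** *Let $M$ and $M'$ be nested. Every component $P$ of the symmetric difference $M\triangle M'$ is a path. One of its ends is positive for $M$ and the other is negative, and $w(M\cap P)\ne w(M'\cap P)$.*

**Proof:** A cycle would give two nested matchings on the same points. Direct the edges of $M'$ from source to sink and those of $M$ from sink to source. Then $P$ is a directed path from a positive point $x$ to a negative point $y$. The coefficient of $\eta$ in the difference of the weights is $\pm\bar x\pm\bar y\ne0$. ■

To *switch* $P$ in $M$ is to replace $M\cap P$ by $M'\cap P$. This changes the set of covered points only at the two ends of $P$. By Lemma 2, switching strictly improves one of $M$ and $M'$. In particular, every instance has a unique optimal nested matching. We call it the *optimum* and denote it by $M^*$.

The *tree* of a nested matching has a node for each edge and for each uncovered point. The parent of a node is the innermost edge that encloses it, or an artificial root if there is none. Children are ordered from left to right.

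## 3 Matching in a coarsened array

### 3.1 A recurrence

Let $F(x,y)$ be the maximum weight of any matching inside the interval $[x,y]$. It is $0$ for an empty interval.

**Lemma 3** *For every edge $(p,q)$,*

$$F(p,q)=\max\{F(p+1,q-1)+w(p,q),\ \ F(p+1,q)+F(p,q-1)-F(p+1,q-1)\}.$$

**Proof:** The first term is clearly at most $F(p,q)$. For the second, take optimal matchings $M_1$ on $[p+1,q]$ and $M_2$ on $[p,q-1]$. The path of $M_1\triangle M_2$ that starts at $p$, which may be empty, enters sinks by edges of $M_2$. Hence it avoids $q$. Switching it in both matchings gives a matching on $[p,q]$ and one on $[p+1,q-1]$, with the same total weight. So the second term is also at most $F(p,q)$.

Conversely, let $M$ be nested and optimal on $[p,q]$. If $(p,q)\in M$, the first term is at least $F(p,q)$. Otherwise, let $z$ be the partner of $p$, or $p$ itself if $p$ is uncovered. Then $z<q$, and no edge of $M$ leaves $[p,z]$. Let $M'$ be optimal on $[p+1,q-1]$. The path of $M\triangle M'$ that starts at $p$ moves right only by edges of $M$, so it stays in $[p,z]$. Switching it in both matchings gives a matching on $[p+1,q]$ and one on $[p,q-1]$. So the second term is at least $F(p,q)$. ■

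We evaluate the recurrence by a *sweep*. Keep a value $\beta_p$ for each source and a value $\gamma_q$ for each sink, all initially $0$. Process the edges in any order in which each source meets its sinks from left to right, and each sink meets its sources from right to left. At the edge $(p,q)$ perform

$$(\beta_p,\gamma_q)\leftarrow\big(\max\{\beta_p,\ w(p,q)-\gamma_q\},\ \max\{\gamma_q,\ w(p,q)-\beta_p\}\big).\tag{2}$$

Adding a source on the right of an interval, or a sink on its left, does not change $F$. Therefore, by Lemma 3 and induction, just after this update

$$\beta_p=F(p,q)-F(p+1,q),\qquad\gamma_q=F(p,q)-F(p,q-1).$$

At the end, $\beta_p=F(p,\nu)-F(p+1,\nu)$.

These final values determine the optimum. By Lemma 2, the optimal nested matchings on $[p+1,\nu]$ and $[p,\nu]$ differ by at most one path, which has $p$ as an end. So the coefficient of $\eta$ in $\beta_p$ is one of the following:

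- $0$, if the two matchings coincide;
- $\bar p+\bar q>0$, if $p$ and a sink $q$ become covered;
- $\bar p-\bar p'<0$, if $p$ becomes covered and a source $p'$ becomes uncovered.

A scan from right to left recovers the covered points, and Lemma 1 gives the matching.

### 3.2 Coarsening a block

Let $I$ and $J$ be intervals with $I$ before $J$. The *block* $(I,J)$ is the set of edges from $I$ to $J$, and its *size* is $|I|+|J|$. For a nonempty block, let $p_1,p_2$ be the first and last sources of $I$, and let $q_1,q_2$ be the first and last sinks of $J$. The *border* consists of the edges of the block that use one of these four points. Put

$$u_r(p,q)=w(p,q_r)+w(p_r,q)-w(p_r,q_r)\qquad(r=1,2).$$

To *coarsen* the block is to replace its weights by $\min\{u_1,u_2\}$. This does not change the coefficients of $B$ and $\eta$.

**Lemma 4** *Coarsening a family of disjoint blocks decreases no weight, changes no border weight, and preserves* (1).

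**Proof:** By (1), $u_r\ge w$, with equality if $p=p_r$ or $q=q_r$. This proves the first two claims.

Write $u_1-u_2=\varphi(p)+\psi(q)$, where $\varphi(p)=w(p,q_1)-w(p,q_2)$ and $\psi(q)$ is $w(p_1,q)-w(p_2,q)$ plus a constant. By (1), both functions are non-decreasing. The new weight is $u_2+\min\{0,\varphi+\psi\}$. The first summand satisfies (1) with equality. The second satisfies it because $t\mapsto\min\{0,t\}$ is concave. Thus (1) holds inside each block.

Every case of (1) is a sum of cases with two consecutive sources and two consecutive sinks. In such a case, if one of the four edges is in a block and off its border, then all four are in that block. Otherwise none of the four weights has changed. ■

**Lemma 5** *The updates* (2) *for a coarsened block of size $b$, when they are consecutive in the sweep, can be performed in $O(b\log^2b)$ time.*

**Proof:** First consider a rectangle of edges whose weights have the form $c(p)+d(q)$. Put $x_p=\beta_p-c(p)$ and $y_q=d(q)-\gamma_q$. Then (2) becomes

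$$(x_p,y_q)\leftarrow(\max\{x_p,y_q\},\ \min\{x_p,y_q\}).$$

Process the sources one at a time, keeping the multiset of $y$-values in a heap. For each source, insert $x_p$ and extract the maximum. The extracted number is the final value of $x_p$. The same updates can also be ordered sink by sink. So a symmetric pass, started from the initial values, gives the final value of every $y_q$.

A rectangle in the block has this form if $\varphi+\psi$ does not take both signs on it. By monotonicity, two corners suffice to test this. Starting with the whole block, split each rectangle that fails the test by halving its sources and its sinks. Process the innermost quadrant first and the outermost last.

At depth $h$, monotonicity allows at most one failing rectangle on each increasing diagonal of the grid of rectangles. So $O(2^h)$ rectangles fail, each of size $O(b/2^h+1)$. The depth is at most $\lceil\log_2b\rceil$. Hence all the rectangles have total size $O(b\log b)$, and the heaps add a factor of $O(\log b)$. ■

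### 3.3 Choosing the blocks

Build a balanced binary tree on the sequence of points. An internal node $v$ has a left half $L_v$ and a right half $R_v$. The edges from $L_v$ to $R_v$ *belong to* $v$. Let $k_v$ be the number of optional points in $L_v\cup R_v$, so that $\sum_vk_v\le k\lambda$.

The *surplus* of an interval in $L_v$ is its number of sources minus its number of required sinks. For $i\ge1$, the $i$th *marker* of $L_v$ is the first point of the shortest suffix of $L_v$ with surplus $i$, if there is such a suffix. One point changes the surplus by at most one. Hence $p$ is a marker exactly when every interval $[p,x]\subseteq L_v$ with $x\ge p$ has positive surplus. In particular, the markers of $L_v$ are sources.

The markers of $R_v$ are defined by the mirror image of this rule, using prefixes and counting sinks minus required sources.

**Lemma 6** *Let $(p,q)$ be an edge of a feasible nested matching.*

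(a) *Suppose that $p\in L_v$ and $p\le z<q$, where $z$ is a marker of $L_v$ or its last point. Then $p$ is a marker of $L_v$. The mirror statement holds for $R_v$.*

(b) *If $(p,q)$ belongs to $v$, it joins the $i$th marker of $L_v$ to the $j$th marker of $R_v$, for some $i,j$ with $|i-j|\le k_v$.*

**Proof:** (a) Let $p\le x\le z$. Every covered sink in $[p,x]$ has its partner in $[p+1,x]$, so $[p,x]$ has positive surplus. If $x\in L_v$ and $x>z$, then $z$ is a marker, so $[z+1,x]$ has non-negative surplus. Again $[p,x]$ has positive surplus.

(b) Both endpoints are markers by (a). Let $d$ be the number of covered sources minus the number of covered sinks in $[p,q]\cap L_v$. Since all required points are covered, $i-k_v\le d\le i$. No edge leaves $[p,q]$, so $d$ is also the number of covered sinks minus the number of covered sources in $[p,q]\cap R_v$. Hence $j-k_v\le d\le j$. ■

Fix an integer $g\ge1$, and put $s_v=\max\{1,\lceil k_v/g\rceil\}$. Cut $L_v$ just to the right of its markers numbered $1,\ s_v+1,\ 2s_v+1,\dots$. Number the resulting *strips* $0,1,2,\dots$ from right to left. Strip $0$ has no marker and may be empty. Every other strip ends with a marker and contains at most $s_v$ markers. Cut $R_v$ in the mirror fashion.

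A *tile* is the block formed by strip $t$ of $L_v$ and strip $t'$ of $R_v$. It is *central* if $|t-t'|\le g$. By Lemma 6(b), all edges of a feasible nested matching lie in central tiles.

For each $v$, start with the smallest square of index pairs $(t,t')$ that contains all its tiles and whose side is a power of two. Repeatedly split into quadrants every square of side greater than one that contains a central tile. The final squares are the blocks of $v$. Each central tile is a block by itself.

Let $\tilde w$ be the result of coarsening all these blocks, and let $\tilde M$ be the optimum for $\tilde w$.

**Lemma 7** *The matching $\tilde M$ is feasible and can be computed in $O(g\lambda^4\nu)$ time. If one of its edges belongs to a node with $s_v=1$, then $\tilde w=w$ on that edge. If $k\le g$, then $\tilde M=M^*$.*

**Proof:** Feasibility follows from the bonus. At each depth of the splitting for $v$, a strip lies in $O(g)$ squares. So the blocks of all nodes have total size $O(g\lambda^2\nu)$.

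By Lemma 4, the sweep applies to $\tilde w$. Process the nodes from the bottom up, and the quadrants of each square from the innermost to the outermost. This is a valid order, and Lemma 5 gives the time bound.

If $s_v=1$, every marker of $L_v$ is the last point of its strip. So an edge of $\tilde M$ that belongs to $v$ is on the border of its tile. If $k\le g$, this holds at all nodes. Then $w(\tilde M)=\tilde w(\tilde M)\ge\tilde w(M^*)\ge w(M^*)$. ■

### 3.4 Accuracy of the coarse matching

The next lemma is the main step. Its bound does not involve the weights.

**Lemma 8** *If no edge of $\tilde M$ leaves an interval $X$, then at most $180\,k\lambda/g$ edges of $M^*$ leave $X$.*

**Proof:** By duality for bipartite matching, there are numbers $\pi(x)\ge0$ such that $w(p,q)\le\pi(p)+\pi(q)$ on all edges, equality holds on $M^*$, and $\pi$ vanishes at the points that $M^*$ does not cover. Call $(p,q)\in\tilde M$ *bad* if $\tilde w(p,q)>\pi(p)+\pi(q)$. By Lemma 7, bad edges belong to nodes with $s_v\ge2$. For such nodes, $s_v\le2k_v/g$.

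*Step 1: every component $P$ of $M^*\triangle\tilde M$ has a bad edge.* Otherwise, the optimality of $\tilde M$ and Lemma 2 would give

$$w(M^*\cap P)\le\tilde w(M^*\cap P)<\tilde w(\tilde M\cap P)\le\sum_{x\in P}\pi(x)=w(M^*\cap P).$$

*Step 2: each bad edge gives a small cut in both matchings.* Let $e=(p,q)$ be bad and lie in the tile $(I,J)$ of $v$. Its *core* $Z$ is the set of points strictly between $I$ and $J$. Let $G(e)$ consist of the edges of $M^*\cup\tilde M$ that touch a marker of $L_v$ in $I$ or a marker of $R_v$ in $J$. Then $|G(e)|\le4s_v$. We claim that $G(e)$ contains every edge $(p',q')$ of $M^*\cup\tilde M$ that leaves $Z$.

If $p'\in I$ or $q'\in J$, this follows from Lemma 6(a). Otherwise the edge runs from before $I$ into $Z$, or from $Z$ to beyond $J$. It then crosses $e$, so it is in $M^*$. By Lemma 4, we may apply (1) to the weights in which only $(I,J)$ is coarsened. This gives

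$$\tilde w(p,q)+w(p',q')\le w(p,q')+w(p',q)\le\pi(p)+\pi(q)+\pi(p')+\pi(q').$$

Since $w(p',q')=\pi(p')+\pi(q')$, the edge $e$ is not bad, a contradiction.

*Step 3: few deletions separate the bad edges from the edges that leave $X$.* The bad edges that belong to one node $v$ lie one inside another. Divide them into three types.

- *Type 1:* the edge does not enclose $X$. Its span is then contained in $X$ or disjoint from $X$.
- *Type 2:* its core contains $X$.
- *Type 3:* it encloses $X$, but its core does not contain $X$.

For an edge of type 3, either its left strip contains the first point of $X$ or its right strip contains the last point of $X$. Its endpoints are markers, so $v$ has at most $2s_v$ such edges. Delete them. Also delete $G(e_1)$ and $G(e_2)$, where $e_1$ is the outermost edge of type 1 and $e_2$ is the innermost edge of type 2, when these exist. Let $D$ be the set of edges deleted at all nodes. Then

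$$|D|\le\sum_{v:\ s_v\ge2}10s_v\le20k\lambda/g.$$

Let $H=(M^*\triangle\tilde M)\setminus D$. By Step 2, no edge of $H$ leaves the core of $e_1$ or the core of $e_2$.

A surviving edge of type 1 lies inside $e_1$ and has no endpoint in the two strips of $e_1$. So its component in $H$ lies in the core of $e_1$, which is contained in $X$ or disjoint from $X$. A surviving edge of type 2 encloses $e_2$. So its component avoids the core of $e_2$, and hence avoids $X$. Therefore no component of $H$ contains both a bad edge and an edge that leaves $X$.

*Step 4: counting.* Consider the components of $H$ that contain an edge leaving $X$. By Steps 1 and 3, each is a proper subpath of a component of $M^*\triangle\tilde M$. So each touches an edge of $D$, and there are at most $2|D|$ of them. Let $E^*\subseteq M^*$ and $\tilde E\subseteq\tilde M$ be their edges. The sets of points covered by $E^*$ and by $\tilde E$ differ in at most $4|D|$ points.

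Suppose that $\ell\ge1$ edges of $E^*$ enter $X$ from the left. Let $X'$ be the prefix of $X$ that ends at the last of their sinks. Since $E^*$ is nested, every source that it covers in $X'$ is matched within $X'$. So in $X'$ it covers exactly $\ell$ more sinks than sources.

No edge of $\tilde E$ leaves $X$, so in $X'$ it covers at most as many sinks as sources. Hence $\ell\le4|D|$. By symmetry, at most $4|D|$ edges of $E^*$ exit $X$ to the right. Including the deleted edges, at most $9|D|\le180k\lambda/g$ edges of $M^*$ leave $X$. ■

## 4 Correcting a nearly optimal matching

### 4.1 Computing the best exchanges

Let $M$ be nested, let $x$ be positive for $M$, and let $y$ be negative for $M$. Change the status, covered or uncovered, of both $x$ and $y$. If some matching covers exactly the resulting set, the *gain* of $(x,y)$ is the weight of the nested one minus $w(M)$. Otherwise the gain is $-\infty$.

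**Lemma 9** *Given a set of positive points, we can compute for every negative point its largest gain with a point of the set, in $O(\nu\lambda)$ total time. The same holds with the signs exchanged.*

**Proof:** For a node $\alpha$ of the tree of $M$, let $p(\alpha)$ and $q(\alpha)$ be its source and its sink, when they exist. Let $w(\alpha)$ be its weight, taken to be $0$ for an uncovered point.

Take the tree path from the node of $x$ to the node of $y$. If the first node lies entirely to the left of the second, omit their lowest common ancestor. If the artificial root remains on the path, the gain is $-\infty$, because some prefix of the new set has more sinks than sources. Otherwise, let $\alpha_0,\dots,\alpha_t$ be the resulting sequence. Remove its edges from $M$, and add the edges $(p(\alpha_{i-1}),q(\alpha_i))$ for $1\le i\le t$. The result covers the desired set.

The result is also nested. A new edge joins two siblings, or a child and its removed parent, so it crosses no retained edge. The edges added on the way up lie one inside another, and so do those added on the way down. These two groups have disjoint spans. The edge between siblings, if there is one, encloses both groups. Thus the gain is

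$$\sum_{i=1}^tw\big(p(\alpha_{i-1}),q(\alpha_i)\big)-\sum_{i=0}^tw(\alpha_i).\tag{3}$$

For each final node, we maximize (3) over all walks that start at the node of a given positive point, go up, take at most one step to a later sibling, and then go down. The walks avoid the artificial root.

The additional walks do not raise the maximum. A detour from a node to its parent and straight back contributes at most $0$ by (1), and can be removed. A walk without repeated nodes gives some matching on the desired set, so by Lemma 1 its value is at most the gain.

One pass from the leaves computes the best upward walk to each node, and one pass from the root handles the downward steps. Between these passes, we need for each $\alpha$ the maximum of $\mathit{up}(\alpha')+w(p(\alpha'),q(\alpha))$ over its earlier siblings $\alpha'$, where $\mathit{up}(\alpha')$ is the value from the first pass. Halving each list of siblings recursively turns this into searches in full arrays that satisfy (1), with $O(\nu\lambda)$ rows and columns in total. All column maxima of such an array can be found in time linear in its number of rows and columns [AKMSW87].

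For the last claim, reverse the sequence and exchange sources with sinks. ■

### 4.2 Sampling the optional points

Fix a feasible matching $M_0$. For a set $U$ of optional points, define a restricted instance as follows. An optional point outside $U$ becomes required if $M_0$ covers it, and is removed otherwise. The restricted instance has $|U|$ optional points, and $M_0$ is feasible for it.

Let $M_U$ be its optimum. Let $\Delta(U)\subseteq U$ be the set of points covered by exactly one of $M_U$ and $M_0$. Let $\Delta^*$ be the corresponding set for $M^*$.

**Lemma 10** *For every $U$, $|\Delta(U)|\le|\Delta^*|$.*

**Proof:** A point of $\Delta(U)\setminus\Delta^*$ is an end of a path of $M_U\triangle M^*$. The other end is not in $U$. If it were, the path could be switched in both matchings, and this would improve one of them. So the other end is in $\Delta^*\setminus\Delta(U)$. This map is injective. ■

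**Lemma 11** *Let $U$ and $S$ be disjoint sets of optional points, where all points of $S$ have the same sign for $M_0$. Let $T$ contain each point of $S$ independently with probability $1/\rho$, and put*

$$V=\{x\in S\setminus T:\ M_{U\cup T\cup\{x\}}\ne M_{U\cup T}\}.$$

(a) $M_{U\cup S}=M_{U\cup T\cup V}$.

(b) $\mathbf E|V|\le\rho|\Delta^*|$.

(c) *Given $M_{U\cup T}$, the set $V$ can be computed in $O(\nu\lambda)$ time.*

**Proof:** (a) Let $x\in\Delta(U\cup S)\cap(S\setminus T)$. Then $x$ is an end of a path $P$ of $M_{U\cup T}\triangle M_{U\cup S}$. All points of $S\setminus T$ have the same sign for $M_{U\cup T}$. So by Lemma 2, the other end of $P$ lies in $U\cup T$.

Switching $P$ cannot improve $M_{U\cup S}$, so it improves $M_{U\cup T}$. Hence $x\in V$. It follows that $\Delta(U\cup S)\subseteq U\cup T\cup V$. Thus $M_{U\cup S}$ is feasible, and therefore optimal, for the instance restricted to $U\cup T\cup V$.

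(b) If $x\in V$, then $x\in\Delta(U\cup T\cup\{x\})$. The latter event is independent of whether $x\in T$. Therefore, for $x\in S$,

$$\Pr[x\in V]\le\Pr[x\in\Delta(U\cup T\cup\{x\})]=\rho\Pr[x\in\Delta(U\cup T)].$$

Sum over $x$ and apply Lemma 10.

(c) Every path of $M_{U\cup T\cup\{x\}}\triangle M_{U\cup T}$ has $x$ as an end, since any other path could be switched in both matchings. So $x\in V$ exactly when $x$ has positive gain, with respect to $M_{U\cup T}$, with some point of $U\cup T$ of the opposite sign. Apply Lemma 9. ■

Suppose that $|\Delta^*|\le k/\rho^2$. The following procedure computes $M_{U\cup S}$ by requesting the optima of instances with fewer optional points.

**Sampling procedure for $(U,S)$:**

**Step 1:** Draw $T$ as in Lemma 11. If $|T|>4k/\rho$, start again.

**Step 2:** Request $M_{U\cup T}$ and compute $V$. If $|V|>4k/\rho$, return to Step 1.

**Step 3:** Request $M_{U\cup T\cup V}$ and return it.

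Both $|T|$ and $|V|$ have expectation at most $k/\rho$. By Markov's inequality, an attempt reaches Step 3 with probability at least $1/2$. So the expected number of requests is at most three. Each request is for a matching $M_{U\cup T'}$ with $T'\subseteq S$ and $|T'|\le8k/\rho$.

## 5 Minimum cost matching in staircase Monge arrays

From now on, let

$$K=2^{\lceil\sqrt\lambda\,\rceil},\qquad\rho=16K,\qquad g=2^{19}K^3\lambda .$$

### 5.1 Cutting the instance into pieces

**Lemma 12** *Suppose that $k>g$. Given $\tilde M$, we can partition the points in $O(\nu)$ time into feasible instances, called pieces, with at most $k/K$ optional points each. If $M_0$ is the union of their optima, then $|\Delta^*|\le k/\rho^2$.*

**Proof:** Put $t=\lfloor k/(2K)\rfloor$, so that $t\ge k/(4K)$. Process the tree of $\tilde M$ from the bottom up, scanning the children of each node from left to right. As soon as the run of children since the last cut spans at least $t$ unassigned optional points, make a cut: all unassigned points in the interval spanned by this run become a piece. The points that remain after the root has been processed form the last piece.

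A processed node spans at most $t+1$ unassigned optional points, including its own endpoints. So a piece has at most $(t-1)+(t+1)\le k/K$ optional points. At most $k/t\le4K$ intervals are cut, and no edge of $\tilde M$ leaves any of them. Both endpoints of an edge of $\tilde M$ go to the same piece, so every piece is feasible.

Of any two pieces, the one formed earlier lies in a cut interval that contains no point of the other. This has two consequences. First, $M_0$ is nested. Second, every edge between different pieces leaves a cut interval. By Lemma 8, $M^*$ has at most $720Kk\lambda/g$ such edges.

Each path of $M_0\triangle M^*$ contains one of these edges. Otherwise it would lie in one piece, and switching it would improve either $M^*$ or the optimum of that piece. The points of $\Delta^*$ are the ends of these paths. Hence

$$|\Delta^*|\le1440Kk\lambda/g\le k/(256K^2)=k/\rho^2.\qquad■$$

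### 5.2 The algorithm

**Staircase-matching algorithm:**

**Step 1:** Compute $\tilde M$ by Lemma 7. If $k\le g$, return it.

**Step 2:** Form the pieces of Lemma 12 and solve each recursively. Let $M_0$ be the union of the answers.

**Step 3:** Let $S^+$ and $S^-$ be the sets of optional points that are positive and negative for $M_0$. Run the sampling procedure for $(S^-,S^+)$ and return its answer. Serve each of its requests $M_{S^-\cup T'}$ by running the sampling procedure for $(T',S^-)$. Serve the requests of these inner runs by recursive calls.

**Theorem 13 (Complexity)** *On a feasible instance with $N$ points whose weights obey* (1) *and can be read in constant time, the algorithm returns the optimum in expected time $N\cdot2^{O(\sqrt{\log N})}$.*

**Proof:** A recursive call in Step 2 has at most $k/K$ optional points. A recursive call in Step 3 has at most $16k/\rho=k/K$. Correctness follows by induction on $k$ from Lemma 7 and Lemma 11(a), since $M_{S^-\cup S^+}=M^*$.

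The calls in Step 2 have $\nu$ points in total. By Lemma 12, the analysis of the sampling procedure applies. So Step 3 makes at most $3\cdot3=9$ recursive calls in expectation, each on at most $\nu$ points. All other work takes $O(g\lambda^4\nu)$ expected time.

Let $\tau_j$ be the worst expected time per point on instances with at most $K^j$ optional points. The answer of a call is unique, so the random choices inside it do not affect which other calls are made. Hence

$$\tau_0=O(g\lambda^4),\qquad\tau_j\le10\,\tau_{j-1}+O(g\lambda^4).$$

For $j=\lceil\sqrt\lambda\,\rceil$ we have $K^j\ge N$ and $\tau_j=O(10^jK^3\lambda^5)=2^{O(\sqrt{\log N})}$. ■

### 5.3 From arrays to sequences

**Theorem 14** *Let $A$ be an $n\times m$ staircase Monge array whose finite entries are real, and let $N=m+n$. Let some rows and columns be required, and give each of the others a real penalty for being unmatched. Suppose that some matching of finite cost covers all required rows and columns. In the model of Section 1, such a matching with the least total of costs and penalties can be found in expected time $N\cdot2^{O(\sqrt{\log N})}$.*

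**Proof:** A walk along the boundary of the staircase finds all the $f_i$ in $O(N)$ time.

Suppose first that $f_1\ge\dots\ge f_n$. List the columns $1,\dots,m$ as sources. Insert the rows $n,n-1,\dots,1$, in this order, as sinks, so that exactly $f_i$ columns precede row $i$. The edges are then exactly the finite entries. Give the edge from column $j$ to row $i$ the weight $-a[i,j]$ plus the penalties of its optional endpoints. The Monge inequality becomes (1). The weight of a feasible matching is a constant minus its total of costs and penalties, so Theorem 13 applies.

Suppose next that $f_1\le\dots\le f_n$. Discard the rows with $f_i=0$, which cannot be required. For $j>f_i$, put $a[i,j]=a[i,f_i]+(j-f_i)C$. Here $C$ is a further symbolic number, large compared with the input and small compared with $B$. Each difference $a[i,j]-a[i,j-1]$ is now non-increasing in $i$, so the filled array is Monge and the first case applies. Since a feasible matching avoids the filled entries, the optimal one avoids them too. ■

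Requiring all rows and setting all penalties to zero gives the minimum cost matching problem of Section 1.
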